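\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\parskip \medskipamount

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bfo}{\mathbf{o}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
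\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Frob}{\mathrm{F}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\pin}{\mathrm{in}}
\newcommand{\pout}{\mathrm{out}}
\newcommand{\pup}{\mathrm{up}}
\newcommand{\pdown}{\mathrm{down}}

\begin{document}
\title{Optimal locality bounds for wavelet DPPs via a Bell inequality: stratification, circuits, and block factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wavelet determinantal point processes (DPPs) were recently proposed as samplers for quadrature, coresets and minibatches. The Haar member of the family is stratified sampling, in which every cell of a grid draws its own point. The other members look almost as local: regions that are a few cells apart are exactly independent. We ask whether they too can be generated cell by cell from nearby independent randomness. In every dimension $d\ge2$, none of them can. For every bounded, compactly supported orthonormal scaling function other than Haar's, an exact sampler of the $n$-point process must share randomness over a distance of order $n^{1/d}$ cells. This is a fixed fraction of the domain, so the order is optimal. Moreover, any sampler of bounded range is at total variation distance $1-e^{-\Omega(n)}$ from the DPP, and the infinite-volume process is finitely dependent without being a block factor. The proof builds programmable linear circuits out of points of the DPP, and shows that their statistics violate a new Bell inequality on $\SO(m)$ that tolerates success probabilities as small as $e^{-cm^2}$.
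\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}
\emph{Determinantal point processes} (DPPs; \cite{Mac75,HKPV06}) are repulsive random configurations that can replace independent samples in numerical integration \cite{BH20} and in stochastic optimization \cite{BGL21}. They reduce the variance, but they are harder to draw: the standard algorithm \cite{HKPV06} places the points one after another, each conditionally on all the previous ones.

Tran, Gupta, Bardenet and Ghosh \cite{TGBG26} recently introduced a family of DPPs indexed by a compactly supported wavelet scaling function $\phi$; see also \cite{GTG26} for versions on manifolds and graphs. With $n$ points in dimension $d$, the linear statistics of functions of smoothness $s\le1$ have variance $O(n^{1-2s/d})$. They also observed that the Haar scaling function gives \emph{stratified sampling}, so that their family generalizes this classical method.

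\paragraph{Motivation and our contributions.}
Besides its variance, stratified sampling has a second virtue: the cells need no coordination. It is natural to ask whether the generalization keeps this virtue. \emph{Can a wavelet DPP be sampled by giving each cell an independent random seed, and letting it compute its own points from the seeds of nearby cells?}

There are good reasons to expect so. The kernel has finite range, so that regions a few cells apart are exactly independent. Furthermore, the DPP has the same null sets as an obviously local process, which draws one independent point for each translate of $\phi$ (Proposition~\ref{p:looks-local}).

Our main result is that, in dimension $d\ge2$, \emph{Haar is the only scaling function} for which the answer is yes, and that all the others fail as badly as possible. An exact sampler has to share randomness across a \emph{fixed fraction of the whole domain}, however fine the grid is (Theorem~\ref{thm:exact}). This covers in particular the Daubechies-2 kernel that underlies the experiments of \cite{TGBG26}. The obstruction also survives approximation: samplers of bounded range are asymptotically singular to the DPP, and for Daubechies wavelets this persists up to a range of order $(\log n)^{1/3}$ cells (Corollary~\ref{cor:approx}).

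In probabilistic language, we compare \emph{finite dependence} with being a \emph{block factor} of independent variables. The two notions were separated by purpose-built examples in \cite{AGKV89,BGM93}, and by the colorings of Holroyd and Liggett \cite{HL16}. For DPPs with Hermitian kernels, Lyons and Steif \cite{LS03} raised the block factor question for banded Toeplitz kernels. The published result that we know of is positive: Broman \cite{Bro05} showed that the one-dependent processes of this class on $\Z$ are two-block factors. Our theorem decides the question for an entire family of DPPs, and determines the order of the required range.

In distributed computing, the lower bounds for local sampling in \cite{FSY17} come from correlations between distant regions, which are absent here. The closest earlier result is that of Le Gall, Nishimura and Rosmanis \cite{LNR19}. They design a quantum measurement on a ring with three marked nodes, whose outcome is finitely dependent but takes linearly many classical rounds to sample, even with constant error. Their argument uses the marked nodes as sources of measurement settings, and it rests on outcomes of probability zero. A wavelet DPP is periodic, comes with no settings, and has the support of a local process. We therefore have to find the experiment inside very rare configurations of the DPP, and to prove a Bell inequality strong enough to withstand their rarity.

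Section~\ref{sec:background} fixes the definitions, and Section~\ref{sec:main} states the main results. Section~\ref{sec:ingredients} presents the two ingredients of the proof. Section~\ref{sec:applications} draws consequences for parallel sampling and block factors, and Section~\ref{sec:discussion} lists what remains open. All proofs are in Appendices~\ref{a:scaling}--\ref{a:main}.

\section{Background}\label{sec:background}

{\bf DPPs.}
A point process $\Scal$ on $\R^d$ is a DPP with kernel $K$ if, for every $p$ and every Borel set $E\subset(\R^d)^p$,
\begin{equation}\label{eq:dpp}
\E\,\#\{(\bfx_1,\dots,\bfx_p)\in E:\ \bfx_i\in\Scal \text{ distinct}\}=\int_E\det[K(\bfx_i,\bfx_l)]_{i,l\le p}\dd\bfx_1\cdots\mathrm{d}\bfx_p .
\end{equation}
If $K$ is an orthogonal projection of rank $n$, then $\Scal$ has exactly $n$ points \cite{HKPV06}.

{\bf Wavelet DPPs.}
As in \cite{TGBG26}, let $\phi:\R\to\R$ be a bounded, compactly supported, orthonormal scaling function of a multiresolution analysis, with $\int\phi=1$. We use the following standard facts \cite[Chapters 5--6]{Dau92}. After an integer translation,
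\begin{equation}\label{eq:refine}
\phi(x)=\sum_{k=0}^{M}h_k\,\phi(2x-k),\qquad h_0h_M\neq0,
\end{equation}
where $M$ is odd and $[0,M]$ is the smallest interval supporting $\phi$. The case $M=1$ is the Haar function $\mathbf 1_{[0,1)}$. The sequences
\begin{equation}\label{eq:filters}
p_k=2^{-1/2}(h_{l-2k})_{l\in\Z},\qquad p_k'=2^{-1/2}((-1)^lh_{M-l+2k})_{l\in\Z},\qquad k\in\Z,
\end{equation}
form an orthonormal basis of $\ell^2(\Z)$. Finally, $\sum_k\phi(\cdot-k)=1$ almost everywhere.

We dilate the unit cube of \cite{TGBG26} by $L=2^j$, so that the grid has unit mesh. The \emph{wavelet DPP} $\Scal$ is then the DPP on $[0,L)^d$ with kernel
\begin{equation}\label{eq:kernel}
K(\bfx,\bfy)=\sum_{\bfk\in\Ical}\Phi_\bfk(\bfx)\Phi_\bfk(\bfy),\qquad \Phi_\bfk(\bfx)=\prod_{i=1}^d\phi(x_i-k_i),\qquad \Ical=\{0,\dots,L-M\}^d .
\end{equation}
It has $n=(L-M+1)^d$ points.

{\bf Local samplers.}
A \emph{cell} is a cube $Q=\bfc+[0,1)^d$ with $\bfc\in\Z^d$. The distance between two cells is the $\ell^\infty$ distance between their corners $\bfc$.

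\begin{definition}\label{def:local}
Let $r\ge0$ be an integer. A point process $\Scal'$ is \emph{$r$-local} if there are independent random variables $U_Q$, one for each cell, such that each $\Scal'\cap Q$ is a measurable function of the $U_{Q'}$ with $Q'$ at distance at most $r$ from $Q$. The \emph{locality radius} $r^*(\Scal)$ is the least $r$ for which some $r$-local process has the law of $\Scal$.
\end{definition}

The seeds $U_Q$ may have arbitrary laws, the functions may vary from cell to cell, and there is no restriction on computation.

\section{A dichotomy for the locality of wavelet DPPs}\label{sec:main}

We first record that neither correlations at a distance nor forbidden configurations can distinguish $\Scal$ from a local process.

\begin{proposition}[Wavelet DPPs look local]\label{p:looks-local}
\leavevmode
\begin{itemize}
\item[(i)] The restrictions of $\Scal$ to families of cells at mutual distance at least $M$ are independent.
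\item[(ii)] Let $Y_\bfk$, $\bfk\in\Ical$, be independent with densities $\Phi_\bfk^2$. The process $\{Y_\bfk\}$ is $(M-1)$-local, and its law has the same null sets as that of $\Scal$.
\end{itemize}
\end{proposition}

\begin{theorem}[Exact sampling]\label{thm:exact}
Let $d\ge2$. If $\phi$ is the Haar function, then $r^*(\Scal)=0$. For every other $\phi$, there is $c=c(\phi,d)>0$ such that, for all large $L$,
\[ cL\le r^*(\Scal)\le L .\]
In particular, $r^*(\Scal)\asymp n^{1/d}$.
\end{theorem}

In the original unit cube, the range of dependence of the DPP is thus $O(n^{-1/d})$, whereas the range of any exact sampler stays bounded away from zero. The theorem follows from a stronger statement: an $r$-local process is wrong in \emph{every} window whose side is a large enough multiple of $r$.

\begin{theorem}[Every window detects locality]\label{thm:window}
Let $d\ge2$ and let $\phi$ not be the Haar function. There are an integer $C_0$ and numbers $\Delta(r)>0$, depending only on $\phi$ and $d$, with the following property. For every $r\ge0$, every $r$-local process $\Scal'$, and every cube $\Omega\subset[0,L)^d$ made of cells and of side at least $C_0(r+1)$,
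\[\TV(\Scal\cap\Omega,\ \Scal'\cap\Omega)\ge\Delta(r).\]
If $\phi$ is H\"older continuous, one can take $\Delta(r)=\exp(-C_0(r+1)^3)$.
\end{theorem}

We add two remarks. First, the Daubechies scaling functions of order at least two are H\"older continuous \cite[Chapter 7]{Dau92}. Second, the theorem only involves the law of $\Scal$ in $\Omega$. It therefore applies, away from the boundary, to periodized or boundary-corrected wavelets, and so does the lower bound of Theorem~\ref{thm:exact}.

\section{Two ingredients: a Bell inequality and circuits made of points}\label{sec:ingredients}

Consider $N$ stations that share a random variable $\lambda$ and cannot communicate. Station $t$ receives a rotation $g_t\in\SO(m)$, and either accepts or refuses. We would like all stations to accept with probability proportional to a squared minor of the product $g_N\cdots g_1$. The first ingredient says that the constant of proportionality must then be at most $e^{-cm^2}$. The second implies that an $r$-local sampler of $\Scal$ would achieve $e^{-Cm(r+\log m)}$, with $m$ of order $L$. Together they force $r\gtrsim L$.

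\paragraph{A Bell inequality on the rotation group.}
Let $m=2q$. For an $m\times m$ matrix $G$, let $\pi(G)=\Lambda^qG\otimes\Lambda^qG$, acting on $\Lambda^q\C^m\otimes\Lambda^q\C^m$. Put $\psi=e_1\wedge e_3\wedge\dots\wedge e_{m-1}$ and $\Psi=\psi\otimes\psi$. Then
\begin{equation}\label{eq:minor}
\langle\Psi,\pi(G)\Psi\rangle=\det(G_{\mathrm{odd}})^2,
\end{equation}
where $G_{\mathrm{odd}}$ is the submatrix of odd rows and odd columns. A \emph{noisy squared minor} is a function on $\SO(m)^N$ of the form
\begin{equation}\label{eq:F}
F(g_1,\dots,g_N)=\langle\Psi,\ D_N\,\pi(g_N)\,D_{N-1}\cdots D_1\,\pi(g_1)\,D_0\Psi\rangle ,
\end{equation}
where each $D_t$ is diagonal in the standard basis, with entries in $[e^{-m/(N+1)},e^{m/(N+1)}]$.

\begin{theorem}[Bell inequality]\label{thm:bell}
There are absolute constants $N$, $m_0$ and $\kappa>0$ such that the following holds for all even $m\ge m_0$. Let $F$ be a noisy squared minor, $\lambda$ a random variable, and $f_1,\dots,f_N$ measurable functions with values in $[0,1]$. If $\eta>0$ and
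\[\Big|\frac1\eta\,\E\prod_{t=1}^Nf_t(\lambda,g_t)-F(g_1,\dots,g_N)\Big|\le e^{-5m}\qquad\text{for all }g_1,\dots,g_N\in\SO(m),\]
then $\eta\le e^{-\kappa m^2/2}$.
\end{theorem}

In physical terms, this is a bound on detection efficiency. Bounds of this type go back to \cite{Mas02} for high-dimensional systems and to \cite{BHMR03} for many parties, and the idea of passing a state through a chain of rotations appears in \cite{GH03}. What we need in addition is the exponent $m^2$, with a number of stations that does not grow with $m$. We obtain it by showing that all matrix coefficients of a certain representation of $\SO(m)$ are exponentially small outside a set of measure $e^{-\kappa m^2}$. Concentration of measure was used earlier for a quadratic communication bound on subspaces in \cite{DKS19}, and Fourier estimates for much larger subsets of $\SO(m)$ are given in \cite{EKLM24}.

\paragraph{From point configurations to circuits.}
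A point $\bfx$ imposes one linear equation $\sum_\bfk z_\bfk\Phi_\bfk(\bfx)=0$ on a few neighboring coefficients $z_\bfk$, and the density of $\Scal$ is the squared determinant of the resulting system. Crowded cells force coefficients to vanish. We use them to carve out $m$ wires, and we place further points so as to propagate and mix the values on these wires. The determinant then becomes a minor of the matrix that the circuit computes, as in Valiant's matchgate circuits \cite{Val02}.

\begin{theorem}[Circuits in a wavelet DPP]\label{thm:circuit}
Let $d\ge2$, let $\phi$ not be the Haar function, and let $N$ be as in Theorem~\ref{thm:bell}. There is $C=C(\phi,d)$ such that the following holds for all $r\ge0$, all even $m\ge C$, and all cubes of cells $\Omega\subset[0,L)^d$ of side at least $C(m+r)$. There exist disjoint families $\Wcal_1,\dots,\Wcal_N$ of cells of $\Omega$, subfamilies $\Wcal_t^\circ\subset\Wcal_t$, a noisy squared minor $F$, a number
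\[\eta\ge e^{-Cm(r+\log m)},\]
and, for $g\in\SO(m)$, sets of configurations $\Acal_t(g)\subset\Bcal_t(g)$ and numbers $v_t(g)>0$, all constant on the classes of a finite Borel partition of $\SO(m)$, such that:
\begin{itemize}
\item[(i)] $\Acal_t(g)$ depends only on the points in $\Wcal_t$, and $\Bcal_t(g)$ only on those in $\Wcal_t^\circ$. For $t'\neq t$, the distance between $\Wcal_t^\circ$ and $\Wcal_{t'}$ exceeds $2r$.
\item[(ii)] $\P(\Scal\in\Bcal_t(g))\le v_t(g)$.
\item[(iii)] For all $g_1,\dots,g_N$,
\[\bigg|\frac{\P\big(\Scal\in\bigcap_t\Acal_t(g_t)\big)}{\eta\prod_tv_t(g_t)}-F(g_1,\dots,g_N)\bigg|\le e^{-6m}.\]
\end{itemize}
The numbers $\eta$ and $v_t(g)$ do not depend on $L$ or $\Omega$. If $\phi$ is H\"older continuous, then $v_t(g)\ge e^{-Cm^3}$.
\end{theorem}

The event $\Bcal_t(g)$ says that the \emph{core} $\Wcal_t^\circ$ of station $t$ contains a circuit for $g$. It plays the role of a measurement setting; reading settings off the output is an idea of Fritz \cite{Fri12}. The event $\Acal_t(g)$ says in addition that the wires continue through two \emph{margins} of length about $r$ on either side. The cores are extremely unlikely, but their cost $v_t(g)$ cancels. Only the margins, which have area of order $mr$, are charged to $\eta$.

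\section{Applications: parallel sampling and block factors}\label{sec:applications}

\paragraph{Parallel samplers.}
Place a processor with private randomness in each cell. In each round, let adjacent processors exchange messages of arbitrary size, and at the end let each processor output the points of its cell. After $r$ rounds the output is $r$-local. By Theorem~\ref{thm:exact}, exact sampling of a non-Haar wavelet DPP in dimension $d\ge2$ takes $\Theta(n^{1/d})$ rounds. Up to a constant, nothing beats letting one processor draw the whole sample and broadcast it. For approximate samplers we have the following.

\begin{corollary}[Approximate sampling]\label{cor:approx}
In the setting of Theorem~\ref{thm:window}, there is $c=c(\phi,d)>0$ such that, if $L\ge C_0(r+1)$, every $r$-local process $\Scal'$ satisfies
\[\TV(\Scal,\Scal')\ge1-2\exp\Big(-\frac{c\,n\,\Delta(r)^2}{(r+1)^d}\Big).\]
This is $1-e^{-\Omega(n)}$ for fixed $r$. If $\phi$ is H\"older continuous, it tends to $1$ uniformly over $r\le c(\log n)^{1/3}$.
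\end{corollary}

\paragraph{Block factors.}
Replacing $\Ical$ by $\Z^d$ in \eqref{eq:kernel} gives a DPP $\Scal_\infty$ on $\R^d$ whose law is invariant under $\Z^d$. A \emph{block factor} is an $r$-local process, for some finite $r$, whose seeds are i.i.d.\ and whose rule commutes with these translations.

\begin{corollary}[Finite dependence without a block factor]\label{cor:block}
Let $d\ge2$. The process $\Scal_\infty$ is finitely dependent for every $\phi$. It is a block factor if and only if $\phi$ is the Haar function.
\end{corollary}

\section{Discussion}\label{sec:discussion}
In dimension at least two, the locality radius of a wavelet DPP is either zero or comparable to the side of the domain. When locality matters more than determinantal structure, the independent process of Proposition~\ref{p:looks-local}(ii) is a natural substitute. It has the same intensity as $\Scal$, and its variance $\sum_\bfk\min_{c}\|(f-c)\Phi_\bfk\|_{L^2}^2$ is bounded by the very computation that proves the variance bound in \cite{TGBG26}.

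Three questions remain open. First, we do not settle the case $d=1$, where there is no room for many parallel wires. Second, the bound of order $n^{1/d}$ concerns exact samplers, and its constant is very small. For a constant error in total variation we only reach $(\log n)^{1/3}$, and we do not know whether a polylogarithmic radius suffices. Third, Definition~\ref{def:local} imposes a deterministic radius. Invariant finitely dependent processes with countably many states can always be sampled with a random, almost surely finite radius \cite{Spi20}, and it would be interesting to find the best tail of such a radius for $\Scal_\infty$.

\newpage
\appendix

\section{Technical appendices to scaling functions}\label{a:scaling}

Throughout the appendices, $c$ and $C$ are positive constants that depend only on $\phi$ and $d$, and whose values may vary. The norm $\|\cdot\|$ is the Euclidean or operator norm.

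We call the elements of $\Z^d$ \emph{sites}. The \emph{block} of the cell $Q=\bfc+[0,1)^d$ is the set of sites
\[B(Q)=\prod_{i=1}^d\{c_i-M+1,\dots,c_i\}.\]
A cell is determined by its block, and $\Phi_\bfk$ vanishes on $Q$ unless $\bfk\in B(Q)$. Define $u:[0,1)\to\R^M$ by
\[u_\alpha(y)=\phi(y+M-1-\alpha),\qquad 0\le\alpha\le M-1 .\]
If $\bfx=\bfc+\bfy\in Q$, and $\bfk$ has offset $(\alpha_1,\dots,\alpha_d)$ from the lowest corner of $B(Q)$, then
\begin{equation}\label{eq:row}
\Phi_\bfk(\bfx)=u_{\alpha_1}(y_1)\cdots u_{\alpha_d}(y_d).
\end{equation}
We call $y_1,\dots,y_d$ the \emph{local coordinates} of $\bfx$.

\subsection{Some technical lemmas}

The first lemma is a form of the local linear independence of \cite{Lem91,Mey91}. We include a proof in order to cover discontinuous $\phi$.

\begin{lemma}\label{lm:lli}
(i) For every dyadic interval $I\subset[0,1)$, with increasing affine bijection $\iota_I:[0,1)\to I$, there is an invertible matrix $T_I$ such that $\bfa\cdot(u\circ\iota_I)=(T_I\bfa)\cdot u$ a.e., for all $\bfa\in\R^M$. If $I'$ is a half of $I$, then $T_{I'}T_I^{-1}$ is one of two fixed matrices.

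(ii) If $\bfa\neq0$, then $\bfa\cdot u(y)\neq0$ for almost every $y$.
\end{lemma}

\begin{proof}
(i) Let $e\in\{0,1\}$. By \eqref{eq:refine}, $\bfa\cdot u((y+e)/2)=(T_e\bfa)\cdot u(y)$, where $T_e\bfa$ is the restriction of the sequence $b=\sqrt2\sum_{\alpha=0}^{M-1}a_\alpha p_\alpha$ to the window $\{M-1+e,\dots,2M-2+e\}$. By iteration, it suffices to show that $T_e$ is injective.

Suppose $T_e\bfa=0$, and write $b=b^-+b^+$ for the parts of $b$ to the left and to the right of the window. Each vector of the basis \eqref{eq:filters} is supported on $M+1$ consecutive integers, so it is orthogonal to at least one of $b^-$ and $b^+$. If it is orthogonal to $b$, it is therefore orthogonal to both. Hence $b^\pm\in\mathrm{span}(p_0,\dots,p_{M-1})$. Since $h_0h_M\ne0$, a nonzero vector of this span has a nonzero entry at an index $\le2M-2$, and one at an index $\ge M$. But $b^+$ lives on indices $\ge2M-1$, and $b^-$ on indices $\le M-1$. So $b=0$ and $\bfa=0$.

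(ii) Let $f=\sum_\alpha a_\alpha\phi(\cdot+M-1-\alpha)$. If $|I|=2^{-i}$, the entries of $T_I\bfa$ are the coefficients of $f$ in the orthogonal system $\phi(2^i\cdot-l)$, for the $M$ indices $l$ with $I\subset2^{-i}[l,l+M]$. Suppose that $f=0$ a.e.\ on $[0,1]$. If $I$ is small and contains $1/2$, these coefficients vanish, so that $\bfa=0$ by (i).

Thus $Z(\bfa):=|\{y:\bfa\cdot u(y)=0\}|<1$ for $\bfa\ne0$. By Fatou's lemma $Z$ is upper semicontinuous, so its maximum $Z_*$ on the unit sphere is less than $1$. The zero set of $\bfa\cdot u$ has relative measure $Z(T_I\bfa)\le Z_*$ in every dyadic interval $I$. By the Lebesgue density theorem it is null.
\end{proof}

For $\gamma\in\R^M$ with nonzero coordinates, put
\[\xi(\gamma)=\gamma_1/\gamma_0,\qquad\theta(\gamma)=\gamma_{M-1}/\gamma_0 .\]
The next lemma follows at once from Lemma~\ref{lm:lli} when $\phi$ is continuous. In general we use a standard argument on sums of Cantor sets; compare \cite{CHM97}.

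\begin{lemma}\label{lm:range}
Let $M\ge3$. There is a dyadic interval $I_*$ such that the essential range $\Gamma$ of $u$ on $I_*$ has the following properties.
\begin{itemize}
\item[(i)] $\Gamma$ is compact, each coordinate is nonzero and of constant sign on $\Gamma$, and $\xi$ is not constant on $\Gamma$.
\item[(ii)] Let $R$ be the image of $\Gamma$ under $\theta$ or under $1/\theta$. For all large $\nu$, every number in $[-c\nu,c\nu]$ can be written as $\sum_{l=1}^\nu(s_l-s_l')$ with $s_l,s_l'\in R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I_i(y)$ be the dyadic interval of length $2^{-i}$ containing $y$. Since $\sum_\alpha u_\alpha=1$, the function $u_\alpha-u_\alpha(y)$ is of the form $\bfa\cdot u$. By Lemma~\ref{lm:lli}(i) and the equivalence of norms in finite dimension, its $L^\infty$ norm on $I_i(y)$ is at most $C$ times the mean of its modulus there. By Lebesgue differentiation,
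\begin{equation}\label{eq:cont}
\|u-u(y)\|_{L^\infty(I_i(y))}\longrightarrow0\quad\text{for a.e. }y .
\end{equation}
Choose such a $y$ at which no coordinate of $u$ vanishes, and let $I_*=I_i(y)$ with $i$ large. With Lemma~\ref{lm:lli}(ii), this gives (i), and shows that $\delta_0:=\frac12\,\mathrm{diam}\,R$ is positive.

We prove (ii) for $R=\theta(\Gamma)$; the other case is symmetric. We first claim that
\begin{equation}\label{eq:perfect}
\text{for all }z\in R\text{ and }0<\delta\le\delta_0,\text{ there is }z'\in R\text{ with }c_1\delta\le|z-z'|\le\delta,
\end{equation}
for some $c_1>0$. Let $y\in I_*$ satisfy \eqref{eq:cont} and $u(y)\in\Gamma$. Put $z=\theta(u(y))$, and define $\bfa$ by $\bfa\cdot u=u_{M-1}-zu_0$. For $I_i(y)\subset I_*$, the numbers $o_i=\|\theta\circ u-z\|_{L^\infty(I_i(y))}$ are comparable to $\|T_{I_i(y)}\bfa\|$, uniformly in $y$ and $i$. Hence $o_{i+1}\ge c_1o_i$. The first of these numbers is at least $\delta_0$, they tend to zero, and each equals $|z-z'|$ for some $z'\in R$. This proves \eqref{eq:perfect} for a dense set of $z$, and then for all $z$ by compactness.

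Let $\delta_i=2^{-i}\delta_0$. For $z\in R$, choose a closed interval $J_i(z)$ with one endpoint $z$, the other in $R$, and length in $[c_1\delta_i,\delta_i]$. For $\nu\ge1+2/c_1$ and $\bfz\in R^\nu$, put $J_i(\bfz)=J_i(z_1)+\dots+J_i(z_\nu)$. Move from the vector of left endpoints of the $J_i(z_l)$ to the vector of right endpoints, one coordinate at a time. For two consecutive vectors $\bfz'$ of this chain, the intervals $J_{i+1}(\bfz')$ share $\nu-1$ summands, whose sum has length at least $(\nu-1)c_1\delta_{i+1}\ge\delta_i$. They therefore overlap. The union of the $J_{i+1}(\bfz')$ along the chain is thus an interval, and it contains both endpoints of $J_i(\bfz)$.

By induction, every point of $J_0(\bfz)$ is within $\nu\delta_i$ of the $\nu$-fold sumset of $R$, for every $i$. This sumset is compact, so it contains $J_0(\bfz)$, which has length at least $c_1\delta_0\nu$. Taking differences gives (ii).
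\end{proof}

\subsection{Proof of Proposition~\ref{p:looks-local}}
(i) Cells at distance at least $M$ have disjoint blocks, so $K$ vanishes between them and the determinants in \eqref{eq:dpp} factorize. Since the number of points is bounded, these determinants determine the law.

(ii) Use $Y_\bfk$ as the seed of the cell $\bfk+[0,1)^d$; it falls at most $M-1$ cells away. The two processes have densities proportional to $\det[\Phi_\bfk(\bfx_i)]^2$ and to the permanent of $[\Phi_\bfk(\bfx_i)^2]$. Fix the cells $Q_i\ni\bfx_i$. If there is no bijection $i\mapsto\bfk_i\in\Ical$ with $\bfk_i\in B(Q_i)$, both densities vanish. Otherwise, by \eqref{eq:row}, the determinant is a multilinear form in $nd$ vectors $u(y)$, one for each local coordinate, and this form equals $\pm1$ on suitable basis vectors. By Lemma~\ref{lm:lli}(ii) and Fubini's theorem, the determinant is nonzero almost everywhere, and hence so is the permanent. \qed

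\section{Technical appendices to the Bell inequality}\label{a:bell}

Integrals over $\SO(m)$ are with respect to the Haar probability measure. Besides Schur's orthogonality relations, we use the concentration of measure on $\SO(m)$ (\cite{GM83}, \cite[Chapter 5]{Mec19}): there is an absolute $c_0>0$ such that, if a Borel set $\mathcal G\subset\SO(m)$ has measure at least $1/2$, then the points at Frobenius distance more than $x$ from $\mathcal G$ have measure at most $2e^{-c_0mx^2}$.

\subsection{A representation with small matrix coefficients}

Consider the maximal torus of rotations in the planes $(e_{2l-1},e_{2l})$, $l\le q$. The weights of $\Lambda^q\C^m$ have entries in $\{-1,0,1\}$. With a suitable orientation, the weight space of $(1,\dots,1)$ is spanned by
\[\omega=\bigwedge_{l=1}^q\frac{e_{2l-1}+\mathrm i\,e_{2l}}{\sqrt2}.\]
So the weight $(2,\dots,2)$ has multiplicity one in $\pi$. In an orthogonal decomposition of $\pi$ into irreducible representations of $\SO(m)$, exactly one summand $(\tau,V)$ has this weight. It contains $\omega\otimes\omega$, and no other summand is isomorphic to it. Let $\Pi$ be the orthogonal projection onto $V$.

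The weights of $\tau$ are invariant under the Weyl group, which contains all changes of an even number of signs. Moreover $|\langle\omega,\psi\rangle|=2^{-q/2}$. Therefore
\begin{equation}\label{eq:dim}
2^{q-1}\le\dim V\le\binom mq^2\le 4^m,\qquad\|\Pi\Psi\|\ge2^{-q}.
\end{equation}

\begin{lemma}\label{lm:key}
There is an absolute $\kappa>0$ such that, for all large even $m$ and all measurable $f:\SO(m)\to[0,1]$,
\[\Big\|\int f(g)\tau(g)\dd g\Big\|\le e^{-\kappa m}\int f(g)\dd g+e^{-\kappa m^2}.\]
\end{lemma}

\begin{proof}
\emph{Step 1: near the identity, $\pi$ is close to a small linear space.}
Let $\beta=1/2400$ and $\|X\|_\Frob\le\beta\sqrt m$, so that the singular values of $X$ satisfy $\sum_is_i(X)\le\beta m$. For $\zeta\in\C$,
\[\|\Lambda^q(I+\zeta X)\|=\prod_{i\le q}s_i(I+\zeta X)\le\prod_{i\le q}(1+|\zeta|s_i(X))\le e^{|\zeta|\beta m}.\]
Write $\pi(I+\zeta X)=\sum_i\zeta^iP_i(X)$. Cauchy's estimate on the circle $|\zeta|=e$ gives $\|P_i(X)\|\le e^{-i+2e\beta m}$. With $k=\lfloor m/200\rfloor$, it follows that
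\begin{equation}\label{eq:trunc}
\Big\|\pi(I+X)-\sum_{i\le k}P_i(X)\Big\|\le2e^{-m/200+2e\beta m}\le2e^{-m/400}.
\end{equation}
The part of degree $i$ of a minor of $I+X$ is a signed sum of $i\times i$ minors of $X$. Hence $\sum_{i\le k}P_i(X)$ is a combination of fixed operators, whose coefficients are products of two minors of $X$ of order at most $k$. It thus lies in a linear space $\mathscr P$, independent of $X$, with
\[\dim\mathscr P\le\Big(\sum_{i\le k}\binom mi\Big)^4\le(200e)^{m/50}\le e^{0.13m}.\]

\emph{Step 2: a matrix coefficient is small on a typical ball.}
Fix unit vectors $\bfv,\bfw\in V$, and let $V'=\Pi\mathscr P\bfv\subset V$. By Schur orthogonality and \eqref{eq:dim},
\[\int\|\proj_{V'}\,\tau(g)^{-1}\bfw\|^2\dd g=\frac{\dim V'}{\dim V}\le2e^{-m/5}.\]
So the set $\mathcal G=\{g:\|\proj_{V'}\,\tau(g)^{-1}\bfw\|\le2e^{-m/10}\}$ has measure at least $1/2$.

Let $g\in\mathcal G$, and let $g'\in\SO(m)$ satisfy $\|g'-g\|_\Frob\le\beta\sqrt m$. Then $g^{-1}g'=I+X$ with $X$ as in Step 1. By \eqref{eq:trunc}, the unit vector $\tau(g^{-1}g')\bfv$ is within $2e^{-m/400}$ of $V'$. Consequently
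\begin{equation}\label{eq:small}
|\langle\bfw,\tau(g')\bfv\rangle|=|\langle\tau(g)^{-1}\bfw,\tau(g^{-1}g')\bfv\rangle|\le2e^{-m/10}+2e^{-m/400}\le4e^{-m/400}.
\end{equation}

\emph{Step 3: concentration.}
The bound \eqref{eq:small} therefore holds outside a set of measure at most $2e^{-c_0\beta^2m^2}$, on which we use the trivial bound $1$. Thus
\[\Big|\int f(g)\langle\bfw,\tau(g)\bfv\rangle\dd g\Big|\le4e^{-m/400}\int f+2e^{-c_0\beta^2m^2}.\]
Taking the supremum over $\bfv$ and $\bfw$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bell}}
Take $\kappa$ from Lemma~\ref{lm:key} and $N=\lceil8/\kappa\rceil$. Write $P(g_1,\dots,g_N)=\E\prod_tf_t(\lambda,g_t)$. We integrate $F$ and $P$ against the conjugate of
\[\chi(g_1,\dots,g_N)=\langle\Pi\Psi,\tau(g_N)\cdots\tau(g_1)\Pi\Psi\rangle,\qquad|\chi|\le1 .\]

Since $\tau$ does not occur in $V^\perp$, each $\pi(g_t)$ in \eqref{eq:F} can be replaced by $\Pi\pi(g_t)\Pi$ without changing $\int F\bar\chi$. In an orthonormal basis of $V$ we have $\int\tau_{ab}\overline{\tau_{a'b'}}=\delta_{aa'}\delta_{bb'}/\dim V$. Applying this in each variable gives
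\[\int F\bar\chi=\frac{\langle D_N\Psi,\Pi\Psi\rangle\,\langle\Pi\Psi,D_0\Psi\rangle}{\dim V}\ \prod_{t=1}^{N-1}\frac{\mathrm{tr}(\Pi D_t)}{\dim V}.\]
The vector $\Psi$ is an eigenvector of $D_0$ and $D_N$, and every $D_t$ is at least $e^{-m/(N+1)}$ times the identity. By \eqref{eq:dim},
\begin{equation}\label{eq:signal}
\int F\bar\chi\ge e^{-m}\,\frac{\|\Pi\Psi\|^4}{\dim V}\ge e^{-m}2^{-4m}\ge e^{-4m}.
\end{equation}

On the other hand, let $\bar f_t(\lambda)=\int f_t(\lambda,g)\dd g\le1$. By Fubini's theorem and Lemma~\ref{lm:key},
\begin{align}
\Big|\int P\bar\chi\Big|&\le\E\prod_{t=1}^N\Big\|\int f_t(\lambda,g)\tau(g)\dd g\Big\|\le\E\prod_{t=1}^N\big(e^{-\kappa m}\bar f_t(\lambda)+e^{-\kappa m^2}\big)\notag\\
&\le e^{-8m}\int P+2^Ne^{-\kappa m^2}.\label{eq:bell}
\end{align}
Since $|F|\le e^m$, the hypothesis gives $\int P\le\eta(e^m+1)$. With \eqref{eq:signal}, it also gives $|\int P\bar\chi|\ge\eta(e^{-4m}-e^{-5m})$. Inserting both in \eqref{eq:bell}, we find for large $m$ that
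\[\eta\le2^{N+1}e^{4m-\kappa m^2}\le e^{-\kappa m^2/2}.\]
\qed

\section{Technical appendices to circuits}\label{a:circuit}

This appendix proves Theorem~\ref{thm:circuit}, so that $M\ge3$. We fix $I_*$ and $\Gamma$ as in Lemma~\ref{lm:range}, and remove a null set from $I_*$ so that $u(I_*)\subset\Gamma$. The construction takes place in $\Z^d$ and has diameter at most $C(m+r)$. We translate it by an integer vector into $\Omega$, at distance at least $M$ from the boundary. All blocks that occur are then contained in $\Ical$, and no probability below depends on $L$ or $\Omega$.

\subsection{Patterns}

A \emph{pattern} is a Borel set $E\subset Q_1\times\dots\times Q_p$, where the cells $Q_i$ may repeat, whose elements have distinct entries and are not permutations of one another. It \emph{occurs} in a configuration if some element of $E$ consists of points of the configuration. A product of patterns on disjoint families of cells occurs exactly when each factor does.

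\begin{lemma}\label{lm:pattern}
Let $J=\bigcup_iB(Q_i)$, and let $\bfA=[\Phi_\bfk(\bfx_i)]_{i\le p,\,\bfk\in J}$. Then
\[\P(E\text{ occurs in }\Scal)\le\int_E\det(\bfA\bfA^\top),\]
with equality if $|J|=p$.
\end{lemma}

\begin{proof}
By \eqref{eq:dpp}, the integral is the expected number of elements of $E$ that consist of points of $\Scal$. The kernel restricted to $\bigcup_iQ_i$ has rank at most $|J|$, so this set contains at most $|J|$ points. If $|J|=p$, the number in question is therefore $0$ or $1$.
\end{proof}

\subsection{Wires}

We first describe the geometry for $d=2$. For $(a,b)\in\Z^2$, let $\bfo=M(a+b,\,b-a)$. We think of $a$ as the position along wire number $b$. The four \emph{ports} of $(a,b)$ are the sites
\[\pdown(a,b)=\bfo,\quad\pin(a,b)=\bfo+(0,1),\quad\pout(a,b)=\bfo+(1,0),\quad\pup(a,b)=\bfo+(1,1).\]
With $C_i=\{Mi,Mi+1\}$, the set of all ports is the union of the sets $C_i\times C_{i'}$ with $i+i'$ even. We attach three cells to $(a,b)$. The table lists all the ports in their blocks.
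\begin{center}\small
\begin{tabular}{llll}
\hline
cell & lowest corner of block & ports in the block & their offsets\\
\hline
vertex cell & $\bfo$ & the four ports of $(a,b)$ & $\{0,1\}^2$\\
wire cell & $\bfo+(1-M,1)$ & $\pout(a-1,b)$, $\pin(a,b)$ & $(0,M-1)$, $(M-1,0)$\\
rung cell & $\bfo+(1,1)$ & $\pup(a,b)$, $\pdown(a,b+1)$ & $(0,0)$, $(M-1,M-1)$\\
\hline
\end{tabular}
\end{center}
For $d\ge3$, we append $d-2$ zero coordinates to all ports and lowest corners.

A \emph{circuit} has wires $b=1,\dots,m$ and layers $a=1,\dots,a_*$. Each layer has a set of disjoint pairs $\{b,b+1\}$ of wires, called \emph{gates}. In each gate, one wire is the \emph{source} and the other is the \emph{target}. The \emph{live} sites are the input ports $\pout(0,b)$, $1\le b\le m$, and, in each layer $a$, the ports $\pin(a,b)$ and $\pout(a,b)$ of all wires together with $\pup(a,b)$ and $\pdown(a,b+1)$ for each gate $\{b,b+1\}$. All other sites are \emph{dead}.

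\begin{lemma}\label{lm:free}
Every dead site belongs to a block that contains no live site.
\end{lemma}

\begin{proof}
Let $d=2$. For a port of $(a,b)\notin[0,a_*]\times[1,m]$, use the block of its vertex cell. For $\pin(0,b)$, use that of its wire cell. Any other dead port lies in the block of a rung cell that belongs to no gate, and we use that block.

Now let $(k,k')$ not be a port. Say that $i$ \emph{suits} $k$ if some interval of $M$ integers contains $k$ and meets no $C_l$ with $l\neq i$. If $k\in C_i$, then $i$ suits $k$. If $Mi+2\le k\le Mi+M-1$, then both $i$ and $i+1$ suit $k$, by means of $[Mi,Mi+M-1]$ and $[Mi+2,Mi+M+1]$. We can thus find $i$ suiting $k$ and $i'$ suiting $k'$ with $i+i'$ odd. The product of the two intervals contains no port.

For $d\ge3$, a site outside the plane $k_3=\dots=k_d=0$ belongs to a block that misses this plane. For a site in the plane, any block extending the planar one will do.
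\end{proof}

The \emph{points of layer $a$} are as follows: one in each of its $m$ wire cells, two in the vertex cell of each source, one in each of its other vertex cells, and one in the rung cell of each gate. Their number equals the number of live ports of the layer. All their local coordinates are required to lie in $I_*$.

We say that a point has \emph{type} $(\gamma,\gamma')\in\Gamma^2$ if $u(y_1)=\gamma$ and $u(y_2)=\gamma'$. Let $z$ be a vector indexed by sites that vanishes on the dead ones. By \eqref{eq:row}, the equation $\sum_\bfk z_\bfk\Phi_\bfk(\bfx)=0$ reads as follows, after division by a factor bounded away from $0$ and $\infty$:
\begin{equation}\label{eq:equations}
\begin{aligned}
\text{vertex cell:}\quad&z_{\pdown}+\xi(\gamma')z_{\pin}+\xi(\gamma)z_{\pout}+\xi(\gamma)\xi(\gamma')z_{\pup}=0,\\
\text{wire cell:}\quad&\theta(\gamma')z_{\pout(a-1,b)}+\theta(\gamma)z_{\pin(a,b)}=0,\\
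\text{rung cell:}\quad&z_{\pup(a,b)}+\theta(\gamma)\theta(\gamma')z_{\pdown(a,b+1)}=0.
\end{aligned}
\end{equation}

\subsection{Gates and rotations}

Fix $\gamma^1,\gamma^2\in\Gamma$ such that $\xi_1=\xi(\gamma^1)$ and $\xi_2=\xi(\gamma^2)$ are different. They have the same sign, so $\xi_1+\xi_2\neq0$. Put $\theta_1=\theta(\gamma^1)$. We give the two points of a source the types $(\gamma^1,\gamma^2)$ and $(\gamma^2,\gamma^1)$. The point of a rung cell gets the type $(\gamma,\gamma^1)$, where $\gamma\in\Gamma$ is the \emph{parameter} of the gate. All other points get the type $(\gamma^1,\gamma^1)$.

Given the incoming values $z_b=z_{\pout(a-1,b)}$, we solve \eqref{eq:equations} in the following order.
\begin{enumerate}
\item The wire cells give $z_{\pin(a,b)}=-z_b$.
\item At a source $b$, the two equations give $z_{\pout}=-z_b$. They also give $z_{\pdown}=(\xi_1+\xi_2)z_b$ if the target is $b-1$, and $z_{\pup}=(\xi_1+\xi_2)z_b/(\xi_1\xi_2)$ if the target is $b+1$.
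\item Each rung cell gives the value at its other port.
\item The remaining vertex cells give $z_{\pout}=z_b-\xi_1z_{\pup}-z_{\pdown}/\xi_1$.
\end{enumerate}
A wire outside all gates is thus unchanged. A gate with source $b$ and target $b'$ acts by
\begin{equation}\label{eq:gate}
(z_b,z_{b'})\mapsto(-z_b,\ z_{b'}+sz_b),\qquad
s=\begin{cases}\xi_1\theta_1(\xi_1+\xi_2)\,\theta(\gamma)&\text{if }b'=b-1,\\[2pt]
\dfrac{\xi_1+\xi_2}{\xi_1^2\xi_2\theta_1}\,\dfrac1{\theta(\gamma)}&\text{if }b'=b+1.\end{cases}
\end{equation}

In this order, the matrix $[\Phi_\bfk(\bfx_i)]$ of the points of a layer against its live ports is block triangular, with diagonal blocks of size one or two. We call the determinants of the diagonal blocks \emph{pivots}. They are bounded away from zero, and remain so when the types are perturbed slightly. In a layer without gates, this holds for arbitrary types. The \emph{transfer matrix} of a sequence of layers is the map from incoming to outgoing values.

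\begin{lemma}\label{lm:universal}
There is a sequence of at most $Cm$ layers, with gates in fixed positions, such that every $g\in\SO(m)$ is its transfer matrix for some choice of the parameters. For this choice, the transfer matrix of any run of consecutive layers has norm at most $C$.
\end{lemma}

\begin{proof}
Two successive gates \eqref{eq:gate} with the same source and target, and with coefficients $s$ and $s'$, compose to the shear $(z_b,z_{b'})\mapsto(z_b,z_{b'}+(s-s')z_b)$. By Lemma~\ref{lm:range}(ii), a fixed number of gates produces any shear with coefficient in $[-1,1]$, in either direction. For $|\vartheta|\le\pi/2$,
\[\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\\sin\vartheta&\cos\vartheta\end{pmatrix}
=\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\sin\vartheta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\vartheta2\\0&1\end{pmatrix}.\]
So six such shears produce any rotation of two adjacent wires.

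It remains to use parallel Givens elimination \cite{SK78}. For $i>k$, annihilate the entry $(i,k)$ of $g$ in round $m-i+2k-1$, by a rotation of rows $i-1$ and $i$ that leaves the entry $(i-1,k)$ nonnegative. The rotations of a round act on disjoint pairs, and after $2m-3$ rounds $g$ is reduced to the identity. Reversing the process expresses $g$ as required. Each round takes a bounded number of layers and is orthogonal, which gives the norm bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:circuit}}

Let $\ell=r+3$ and $\delta=e^{-8m}$. Our circuit consists of $N$ consecutive stations. Each station is a margin of $\ell$ layers without gates, followed by a core made of the layers of Lemma~\ref{lm:universal}, followed by a second margin of $\ell$ layers without gates.

\paragraph{Step 1: the patterns.}
\emph{Cores.} Partition $\SO(m)$ into finitely many Borel sets of diameter at most $\delta$. For each class, choose parameters that realize one of its elements. For $g$ in this class, we require each point of the core to have type within $\delta$ of the prescribed one, in both components. These conditions have positive measure, by the definition of $\Gamma$. For large $m$ they also distinguish the two points of a source.

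The perturbation changes the transfer matrix of each layer by at most $C\delta$ in norm, because that matrix is block diagonal. Expanding the product and using the norm bound of Lemma~\ref{lm:universal}, we see that all runs of layers still have norm at most $C$, and that the transfer matrix $G_t$ of core $t$ satisfies
\begin{equation}\label{eq:close}
\|G_t-g\|\le Cm\delta .
\end{equation}

\emph{Margins.} A wire has $2\ell$ points in a margin. Let $\bfy^1,\bfy^2\in I_*^{2\ell}$ be the vectors of their first and second local coordinates. By \eqref{eq:equations}, the margin multiplies the value on the wire by $\Theta(\bfy^2)/\Theta(\bfy^1)$, where $\Theta$ is a product of $\ell$ factors $\theta\circ u$ and $\ell$ factors $\xi\circ u$. The function $\Theta$ has constant sign, and $\log|\Theta|$ takes its values in an interval of length $C\ell$. By the pigeonhole principle, there is $Y\subset I_*^{2\ell}$ of measure at least $e^{-C\ell}$ on which $\log|\Theta|$ varies by at most $1/(2N+2)$. We require $\bfy^1,\bfy^2\in Y$ for every wire. The transfer matrices $H_t$ and $H_t'$ of the first and second margins of station $t$ are then diagonal, with entries in $[e^{-1/(2N+2)},e^{1/(2N+2)}]$.

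\emph{Terminals.} For even $b$ we put one point in the vertex cell of $(0,b)$, and for odd $b$ one point in the wire cell of $(a_*+1,b)$, with local coordinates in $I_*$. The only live site in the block of such a cell is $\pout(0,b)$, respectively $\pout(a_*,b)$. We count the corresponding entry of $\bfA$ as a pivot. The two groups of terminals belong to stations $1$ and $N$.

\emph{Fillers.} For each cell used so far and each dead site in its block, choose by Lemma~\ref{lm:free} a \emph{filler} cell, whose block contains this site and no live site. Assign the filler to the station, and if applicable to the core, of the cell for which it was chosen. List the fillers as $Q^1,Q^2,\dots$, starting with those of the cores, and let
\[J_i=B(Q^i)\setminus\textstyle\bigcup_{l<i}B(Q^l).\]
Discard $Q^i$ if $J_i$ is empty. Otherwise, ask for $|J_i|$ points anywhere in $Q^i$, listed in lexicographic order.

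The pivot of $Q^i$ is the determinant of $[\Phi_\bfk(\bfx)]$, with $\bfx$ running over these points and $\bfk$ over $J_i$. By the Cauchy--Binet formula, the integral of its square is the Gram determinant of the functions $\Phi_\bfk|_{Q^i}$, $\bfk\in J_i$. This is positive by Lemma~\ref{lm:lli}(ii) and \eqref{eq:row}. It can take only finitely many values, so it is at least $c$.

Let $\Wcal_t$ be the family of cells of station $t$, and $\Wcal_t^\circ$ that of its core, fillers included. Let $\Acal_t(g)$ and $\Bcal_t(g)$ be the events that the patterns on $\Wcal_t$ and on $\Wcal_t^\circ$ occur.

\paragraph{Step 2: proof of (i).}
The cells of layer $a$, and the fillers chosen for them, have corners with $|c_1-c_2-2Ma|\le3M$; the same holds for the terminals, with $a=0$ or $a_*+1$. A layer of a core and a layer of another station differ by at least $\ell+1$. The corresponding cells are therefore at distance at least $M(\ell-2)=M(r+1)>2r$. This proves (i). It also shows that the blocks used by different cores are disjoint.

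\paragraph{Step 3: proof of (ii).}
Let $w_t(g)>0$ be the integral, over the pattern of core $t$, of the product of its squared pivots. The core has one filler point for each dead site in its blocks. Its matrix in Lemma~\ref{lm:pattern} is therefore $\bfA=[\bfA_0\ \bfA_1]$, where $\bfA_0$ consists of the $m$ columns of the incoming ports and $\bfA_1$ is square. With the fillers first and then the layers in order, $\bfA_1$ is block triangular, and its determinant is the product of the pivots up to sign.

The matrix $Z=-\bfA_1^{-1}\bfA_0$ maps incoming values to the solution of the equations of the core. This solution vanishes on the dead sites, and on each of the at most $Cm$ layers its norm is at most $C$ times that of the input. Hence $\|Z\|^2\le Cm$, and
\[\det(\bfA\bfA^\top)=\det(\bfA_1)^2\det(I_m+Z^\top Z)\le(C_1m)^m\det(\bfA_1)^2\]
for some $C_1=C_1(\phi,d)\ge1$. By Lemma~\ref{lm:pattern}, (ii) holds with $v_t(g)=(C_1m)^mw_t(g)$.

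A core has at most $Cm^2$ points. If $\phi$ is H\"older continuous, each condition on a type has measure at least $c\,\delta^{C}$. In that case $v_t(g)\ge w_t(g)\ge e^{-Cm^3}$.

\paragraph{Step 4: proof of (iii).}
For the whole pattern, $\bfA$ is square: the fillers account for the dead sites, the layers for their ports, and the $m$ terminals for the $m$ input ports. Let
\[G=H_N'G_NH_N\cdots H_1'G_1H_1\]
be the transfer matrix of the circuit. Eliminate the block triangular part formed by the fillers and the layers. Up to the terminal pivots, the rows of the Schur complement are $e_b^\top$ for even $b$ and $e_b^\top G$ for odd $b$. Therefore
\begin{equation}\label{eq:factor}
\det(\bfA)^2=\Big(\prod\text{pivots}\Big)^2\det(G_{\mathrm{odd}})^2 .
\end{equation}

Let $w_0$ be the integral of the squared pivots over the part of the pattern outside the cores. It does not depend on $g_1,\dots,g_N$. This part consists of $2Nm$ stretches of wire in the margins, each contributing a factor at least $e^{-C\ell}$, and of at most $Cm\ell$ terminals and fillers, each contributing at least $c$. So $w_0\ge e^{-Cm\ell}$, and
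\[\eta:=w_0\,(C_1m)^{-mN}\ge e^{-Cm(r+\log m)}.\]
By Lemma~\ref{lm:pattern}, \eqref{eq:factor} and \eqref{eq:minor},
\[\P\Big(\Scal\in\bigcap_t\Acal_t(g_t)\Big)=\eta\prod_tv_t(g_t)\cdot\widetilde\E\,\langle\Psi,\pi(G)\Psi\rangle,\]
where $\widetilde\E$ refers to the probability measure on the pattern with density proportional to the product of the squared pivots.

Each pivot involves the points of a single cell. Under $\widetilde\E$, the matrices $G_t$, $H_t$ and $H_t'$ are therefore independent, and the laws of $H_t$ and $H_t'$ do not depend on $g_1,\dots,g_N$. Define $F$ by \eqref{eq:F} with
\[D_0=\widetilde\E\,\pi(H_1),\qquad D_t=\widetilde\E\,\pi(H_{t+1}H_t')\quad(0<t<N),\qquad D_N=\widetilde\E\,\pi(H_N').\]
If $H$ is diagonal, then so is $\pi(H)$, and its entries are products of $m$ entries of $H$. Hence $F$ is a noisy squared minor.

Finally, $\pi$ is a restriction of the $m$-th tensor power, so \eqref{eq:close} gives
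\[\|\pi(G_t)-\pi(g_t)\|\le(1+Cm\delta)^m-1\le Cm^2\delta .\]
Replacing the factors $\widetilde\E\,\pi(G_t)$ by $\pi(g_t)$ one at a time, we obtain
\[\big|\widetilde\E\,\langle\Psi,\pi(G)\Psi\rangle-F(g_1,\dots,g_N)\big|\le Cm^2\delta\,e^m\le e^{-6m}\]
for $m\ge C$. This is (iii). \qed

\section{Technical appendices to the main results and applications}\label{a:main}

\subsection{Proof of Theorem~\ref{thm:window}}
Let $m=2C_2(r+1)$, where the integer $C_2=C_2(\phi,d)$ is so large that Theorems~\ref{thm:bell} and~\ref{thm:circuit} apply and, for every $r\ge0$,
\begin{equation}\label{eq:toobig}
2^{-N}\eta\ge2^{-N}e^{-Cm(r+\log m)}>e^{-\kappa m^2/2}.
\end{equation}
If $C_0$ is large enough, $\Omega$ is large enough for Theorem~\ref{thm:circuit}. Put
\[v_*=\min\big(1,\min_{t,g}v_t(g)\big),\qquad\Delta(r)=e^{-6m}\min(1,\eta)\,v_*^N .\]
This is positive, since each $v_t$ takes finitely many values. It is at least $e^{-C(r+1)^3}$ if $\phi$ is H\"older continuous. Suppose that an $r$-local process $\Scal'$ satisfies $\TV(\Scal\cap\Omega,\Scal'\cap\Omega)<\Delta(r)$.

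Let $\lambda$ be the collection of the seeds that lie within distance $r$ of two different families $\Wcal_t$. Every other seed influences at most one station. Given $\lambda$, the events $\{\Scal'\in\Acal_t(g_t)\}$ are thus independent. Moreover, by Theorem~\ref{thm:circuit}(i), no seed within distance $r$ of $\Wcal_t^\circ$ belongs to $\lambda$, so $\{\Scal'\in\Bcal_t(g)\}$ is independent of $\lambda$. Consequently, by Theorem~\ref{thm:circuit}(ii),
\[f_t(\lambda,g):=\frac{\P(\Scal'\in\Acal_t(g)\mid\lambda)}{2v_t(g)}\le\frac{\P(\Scal'\in\Bcal_t(g))}{2v_t(g)}\le\frac{v_t(g)+\Delta(r)}{2v_t(g)}\le1 .\]
By conditional independence,
\[\frac{1}{2^{-N}\eta}\,\E\prod_tf_t(\lambda,g_t)=\frac{\P\big(\Scal'\in\bigcap_t\Acal_t(g_t)\big)}{\eta\prod_tv_t(g_t)}.\]
By Theorem~\ref{thm:circuit}(iii), the right-hand side differs from $F(g_1,\dots,g_N)$ by at most
\[e^{-6m}+\frac{\Delta(r)}{\eta v_*^N}\le2e^{-6m}\le e^{-5m}.\]
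Theorem~\ref{thm:bell} now gives $2^{-N}\eta\le e^{-\kappa m^2/2}$, which contradicts \eqref{eq:toobig}. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}
For the Haar function, $\Scal$ consists of one independent uniform point per cell \cite[Proposition 4.1]{TGBG26}, so $r^*(\Scal)=0$. For any $\phi$, storing a whole sample in the seed of one cell of $[0,L)^d$ shows that $r^*(\Scal)\le L$. If $\phi$ is not the Haar function, Theorem~\ref{thm:window} with $\Omega=[0,L)^d$ shows that $C_0(r^*(\Scal)+1)>L$. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}
The domain contains $k\ge cn/(r+1)^d$ cubes of side $C_0(r+1)$ at mutual distance more than $2r+M$. By Theorem~\ref{thm:window}, each cube carries an event whose probability under $\Scal$ exceeds that under $\Scal'$ by at least $\Delta(r)$. These $k$ events are independent under $\Scal$ by Proposition~\ref{p:looks-local}(i), and under $\Scal'$ by locality.

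Compare the number of events that occur with the midpoint of its two expectations. By Hoeffding's inequality, this test errs with probability at most $e^{-k\Delta(r)^2/2}$ under either law, which gives the bound. In the H\"older case, if $c$ is small enough and $n$ is large, then $r\le c(\log n)^{1/3}$ implies $\Delta(r)^2\ge n^{-1/2}$. The last claim follows. \qed

\subsection{Proof of Corollary~\ref{cor:block}}
Finite dependence follows as in Proposition~\ref{p:looks-local}(i), and the Haar process is a block factor with $r=0$. Now let $\phi$ not be the Haar function, and fix $r$. On $\Omega=[M,L-M)^d$, the processes $\Scal_\infty$ and $\Scal$ have the same kernel, and hence the same law. For large $L$, Theorem~\ref{thm:window} shows that no $r$-local process has this law on $\Omega$. \qed

\end{document}
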